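# Edge Labels as Node Labels: The Exact Capacity of a Simple GNN on Directed Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) whose messages ignore edge directions and edge labels can use them only if they are written into the node labels. edGNN does this by counting, which loses information. We determine how many node symbols a lossless translation needs. Suppose that nodes have identifiers, edges have $q$ possible states, and every subgraph has at most $D$ edges per node. Then any $N>q^D$ symbols suffice, matching the counting bound, and the number of extra layers depends on neither the size nor the degrees of the graph. For maximum degree $\Delta\ge2$, the optimum is exactly $q^{\Delta/2}$ if $q$ is a perfect square and $\lfloor q^{\Delta/2}\rfloor+1$ otherwise. This answers a question of Balliu et al. on local decompression. For oriented graphs without identifiers and with unrestricted depth, we find the optimum for all but finitely many parameters.

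## 1 Introduction

Message passing networks (Gilmer et al., 2017) update each vertex from the states of its neighbors. On undirected node-labeled graphs, the best of them are exactly as powerful as the Weisfeiler–Lehman (WL) test (Morris et al., 2019; Xu et al., 2019). On directed labeled graphs, the full test pairs the color of each neighbor with the direction and label of the connecting edge. Networks with edge-dependent messages can attain this power (Barceló et al., 2022).

Jaume et al. (2019) proposed a simpler design, edGNN. Each vertex receives its numbers of incoming and outgoing edges of every label, and messages then pass on the underlying undirected graph. Their proof reduces a directed labeled graph to an undirected graph with a larger set of node labels. However, the test that edGNN matches is weaker than the full test, because counts do not say which edge leads to which neighbor (Section 2.2).

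In this paper, we ask what it costs to make this reduction lossless. Counting gives a lower bound on the number of node symbols. We prove three results about that bound.

1. With node identifiers, every number of symbols strictly above the bound is attainable at constant depth. No assumption on the degrees is needed.
2. For bounded degree, the bound itself is attainable at constant depth if and only if the number of edge states is a perfect square.
3. Without identifiers, about $\Delta/2$ further symbols are needed, and tournaments determine the exact number.

Balliu et al. (2024, Section 1.9) asked whether an arbitrary edge set of a cubic graph can be stored with two bits per node and decompressed locally. Our first result shows that three symbols per node suffice. The first two results together give the optimum for every degree.

## 2 Theoretical framework

### 2.1 Notation and setup

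We describe a directed labeled graph by its underlying finite simple graph $G=(V,E)$, its node labels $l_V$, and its *edge states* $z(u,v)\in\mathcal Z$. The state of an adjacent ordered pair records which arcs join the two vertices and how they are labeled. Thus $z(v,u)$ is obtained from $z(u,v)$ by a fixed involution of $\mathcal Z$. Put $q=|\mathcal Z|\ge2$.

Oriented graphs with $m$ edge labels have $q=2m$. If opposite arcs are allowed, then $q=m^2+2m$. A subset of $E$ corresponds to $q=2$.

We write $\mathcal N(v)$ for the neighborhood of $v$ and $e(U)$ for the number of edges inside $U\subseteq V$. A graph *has identifiers* if its node labels include pairwise distinct natural numbers.

#### 2.1.1 The Weisfeiler–Lehman algorithm

Given extra symbols $y:V\to\{0,\dots,N-1\}$, the undirected test computes

$$c^{(0)}(v)=(l_V(v),y(v)),\qquad c^{(t+1)}(v)=\big(c^{(t)}(v),\{\!\{c^{(t)}(u):u\in\mathcal N(v)\}\!\}\big).\tag{1}$$

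Colors are nested multisets, so they can be compared across graphs. We write $c^{(\infty)}(v)$ for the whole sequence. The full test for directed labeled graphs computes

$$d^{(0)}(v)=l_V(v),\qquad d^{(t+1)}(v)=\big(d^{(t)}(v),\{\!\{(z(v,u),d^{(t)}(u)):u\in\mathcal N(v)\}\!\}\big).\tag{2}$$

With identifiers, $c^{(t+1)}(v)$ determines the labeled ball of radius $t$ around $v$, and it is determined by the ball of radius $t+1$. Constant depth is therefore the same as a constant number of rounds in the LOCAL model of distributed computing (see Loukas, 2020).

### 2.2 Graph neural networks

We use the plain update

$$f^{(t)}(v)=\sigma\Big(f^{(t-1)}(v)W_1^{(t)}+\sum_{u\in\mathcal N(v)}f^{(t-1)}(u)W_2^{(t)}+b^{(t)}\Big).\tag{3}$$

For every finite node-labeled graph, suitable initial features and weights, with sign activation, make $f^{(t)}$ and $c^{(t)}$ induce the same partition (Morris et al., 2019, Theorem 2).

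edGNN adds the label counts of $v$ to this update. To see what it misses, take the tournament with arcs

$$s\to a,b,c,\qquad a,b,c\to t,\qquad t\to s,\qquad a\to b\to c\to a.$$

Reversing the triangle $s\to a\to t\to s$ changes no count, so it changes no edGNN embedding. Eq. (2) identifies $s$ and $t$ by their out-degrees and then sees the reversed arc between them. Barceló et al. (2022) observed a similar weakness in relational networks with additive messages.

#### 2.2.1 Extension to directed labeled graphs

**Definition 2.1.** A *node code* with $N$ symbols and depth $T\le\infty$ for a class of node-labeled graphs is a function $\varphi$ with the following property. For every graph in the class and every $z$, some $y$ satisfies

$$z(u,v)=\varphi\big(c^{(T)}(u),c^{(T)}(v)\big)\quad\text{for all adjacent }u,v.$$

For such a $y$, the color $c^{(T+t)}(v)$ determines $d^{(t)}(v)$, through a map independent of the graph. This follows by induction on $t$, since the colors of two neighbors reveal the state of their edge. With finite $T$, Eq. (3) therefore has the power of Eq. (2) at the cost of $T$ extra layers.

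With identifiers, there is no other way to obtain this power from node symbols, because $d^{(1)}(v)$ already lists the states of all edges at $v$.

Since $y$ determines $z$, every code obeys the counting bound

$$N^{|V|}\ge q^{|E|}.\tag{4}$$

Our first theorem says that counting is the only obstruction, up to an arbitrarily small slack. It also allows different vertices to have different budgets.

**Theorem 2.1.** For all $q,M\ge2$ and $\varepsilon>0$, there are a finite depth $T$ and a decoder $\varphi$ with the following property. Let $G$ be a graph with identifiers whose node labels also specify budgets $N_v\in\{2,\dots,M\}$. Suppose that

$$\prod_{v\in U}N_v\ \ge\ (1+\varepsilon)^{|U|}\,q^{e(U)}\qquad\text{for all }U\subseteq V.\tag{5}$$

Then every $z$ is decoded by $\varphi$ at depth $T$ from some $y$ with $0\le y(v)<N_v$. For fixed $q,M,\varepsilon$, such a $y$ can be found in polynomial time.

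Consider any subgraph-closed class with $D=\sup|E|/|V|<\infty$. With identifiers, it has a constant-depth code for every $N>q^D$. By Eq. (4), it has no code of any depth for $N<q^D$. For bounded degree, we can also decide the boundary case.

**Theorem 2.2.** Let $\Delta,q\ge2$. The least number of symbols in a finite-depth code for graphs of maximum degree at most $\Delta$ with identifiers is

$$\begin{cases}q^{\Delta/2}&\text{if }q\text{ is a perfect square},\\[2pt] \lfloor q^{\Delta/2}\rfloor+1&\text{otherwise.}\end{cases}$$

The lower bound already holds for $\Delta$-regular graphs.

Without identifiers, the symbols must also break the symmetries of the graph. Let $t_m(n)$ be the number of isomorphism classes of $n$-vertex tournaments with arc labels from a set of size $m$.

**Theorem 2.3.** Consider oriented graphs with $m$ edge labels, maximum degree at most $\Delta$, and arbitrary node labels. For all but finitely many pairs $(\Delta,m)$ of positive integers, the least number of symbols in a code of unrestricted depth is

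$$\kappa=\min\Big\{N:\binom N{\Delta+1}\ge t_m(\Delta+1)\Big\}.$$

For these pairs, $0<\kappa-(2m)^{\Delta/2}-\Delta/2<2$. In particular, $\kappa=(2m)^{\Delta/2}+\Delta/2+1$ when $\Delta$ is even.

The proofs are in the Appendix.

#### 2.2.2 Graph classification

Fix one $y$ for each isomorphism class of inputs. The multiset of colors $c^{(T+t)}$ is then an isomorphism invariant, and it determines the multiset of colors $d^{(t)}$. Individual embeddings may separate automorphic vertices. This is unavoidable for a code, as a directed triangle shows.

## 3 Comparison with earlier bounds

### 3.1 Baselines

The closest work is that of Balliu et al. (2024). For $q=2$ and graphs with identifiers, they store $\lceil d/2\rceil+1$ bits at a vertex of degree $d$. Their number of rounds depends on the maximum degree.

Codes of depth zero without node labels correspond to homomorphisms into a fixed target (Raspaud and Sopena, 1994; Alon and Marshall, 1998). For edge-colored graphs, Guśpiel and Gutowski (2017) show that a finite target exists exactly when the acyclic chromatic number is bounded. They prove the counting bound $q^D$ and an upper bound $Cq^{\lceil D\rceil}$, where $C$ depends on the class. Bounded density alone is not enough at depth zero: subdivided cliques have fewer than two edges per vertex, yet their orientations need $\Omega(\sqrt{|V|})$ symbols (see Clow, 2026).

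### 3.2 Results and discussion

Table 1 lists some consequences for $q=2$.

**Table 1.** Numbers of node symbols at constant depth, with identifiers. The planar baseline is from Raspaud and Sopena (1994), and the others are from Balliu et al. (2024).

| Class | Baseline | This paper | Lower bound |
|---|---|---|---|
| Maximum degree 3 | 8 | **3** | 3 |
| Maximum degree 4 | 8 | **5** | 5 |
| Maximum degree $\Delta\ge 2$ | $2^{\lceil\Delta/2\rceil+1}$ | $\lfloor2^{\Delta/2}\rfloor+1$ | $\lfloor2^{\Delta/2}\rfloor+1$ |
| Planar | 80 | **9** | 8 |
| $e(U)\le2\lvert U\rvert$ for all $U$ | – | **5** | 5 |

In bits, the optimum for $d$-regular graphs is $\lfloor d/2\rfloor+1$ for every $d\ge2$. The bound of Balliu et al. is thus tight for even $d$ and one bit too large for odd $d$.

On oriented graphs, the counts used by edGNN take at most $\binom{\Delta+2m}{2m}$ values. For fixed $m$ this is polynomial in $\Delta$, whereas a lossless translation needs exponentially many.

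Our results concern expressive power and do not address training. The encoder is a global preprocessing step, and the constant depth in Theorem 2.1 is large. We do not know whether Theorem 2.3 holds at constant depth, or whether it has any exceptional pairs.

## References

- N. Alon and T. Marshall. Homomorphisms of edge-colored graphs and Coxeter groups. *J. Algebraic Combin.*, 1998.
- N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
- A. Balliu, S. Brandt, F. Kuhn, K. Nowicki, D. Olivetti, E. Rotenberg and J. Suomela. Local advice and local decompression. arXiv:2405.04519, 2024.
- P. Barceló, M. Galkin, C. Morris and M. Romero Orth. Weisfeiler and Leman go relational. *LoG*, 2022.
- A. Clow. MAD phase transitions in the oriented chromatic number. arXiv:2607.22915, 2026.
- K. Collins and A. Trenk. The distinguishing chromatic number. *Electron. J. Combin.*, 2006.
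- A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.
- J. Gilmer et al. Neural message passing for quantum chemistry. *ICML*, 2017.
- D. Gross, V. Nesme, H. Vogts and R. Werner. Index theory of one dimensional quantum walks and cellular automata. *Comm. Math. Phys.*, 2012.
- V. Guruswami. List decoding with side information. *CCC*, 2003.
- G. Guśpiel and G. Gutowski. Universal targets for homomorphisms of edge-colored graphs. *J. Combin. Theory B*, 2017.
- S. Jaggi et al. Polynomial time algorithms for multicast network code construction. *IEEE Trans. Inf. Theory*, 2005.
- G. Jaume, A. Nguyen, M. Rodríguez Martínez, J.-P. Thiran and M. Gabrani. edGNN: a simple and powerful GNN for directed labeled graphs. arXiv, 2019.
- J. Kari. Representation of reversible cellular automata with block permutations. *Math. Systems Theory*, 1996.
- W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 1982.
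- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.
- A. Raspaud and É. Sopena. Good and semi-strong colorings of oriented planar graphs. *Inform. Process. Lett.*, 1994.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## 4 Appendix

### 4.1 Proof of Theorem 2.1

We pool the budgets of nearby vertices into bins. Hall's theorem assigns every edge to a bin with room for it. Telling the decoder this assignment would be too expensive, so we replace it by linear maps with short descriptions.

The proof borrows Borůvka's merging of components, markers (Krieger, 1982), rank-preserving families of maps (Gabizon and Raz, 2008), one-at-a-time replacement from network coding (Jaggi et al., 2005), and list decoding with side information (Guruswami, 2003).

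Call a computation *local* if it inspects a radius bounded in terms of $q,M,\varepsilon$. By Section 2.1.1, it suffices to decode locally. All ties are broken by identifiers. We read each edge from its smaller identifier to its larger one, so that $z\in\mathcal Z^E$.

Define $\delta$ by $M^{4\delta}=1+\varepsilon$, and put $\rho=\lceil2/\delta\rceil$. Let $S$ be a sufficiently large integer. Then choose $J$ so large that $s=2^J$ satisfies

$$s\ge\max(S,\rho+1),\qquad (3J+1)^{\rho+1}+1\le\delta s/2.\tag{6}$$

Implicit constants depend only on $q,M,\varepsilon$.

A component of $G$ with fewer than $s$ vertices can be recognized and read locally. By Eq. (5), it has at least as many choices of $y$ as of $z$, so a lookup table handles it. We may therefore assume that every component has at least $s$ vertices.

**Step 1: a skeleton of bounded degree.** Start with the empty graph $H$ on $V$ and repeat the following phase $J$ times. Every component $X$ of $H$ with fewer than $s$ vertices selects its first edge $xp$ of $G$ with $x\in X$ and $p\notin X$. For each vertex $p$, list the vertices that selected it as $x_1,\dots,x_k$, and add the path $p\,x_1\cdots x_k$ to $H$.

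A phase raises each degree by at most three, and every new edge joins vertices at distance at most two in $G$. Components that select an edge have bounded size, so each phase is local. By induction, every component has at least $2^j$ vertices after $j$ phases. The final graph $H$ has maximum degree at most $3J$, and its components have at least $s$ vertices.

**Step 2: cells that the decoder can find.** In this step, distances are measured in $H$. The encoder chooses a maximal set of centers at pairwise distance greater than $2s$. The *core* of a center is its ball of radius $\rho$. Its *shell* consists of the vertices at distance $\rho+1$.

Assign each vertex to its nearest core, breaking ties by the least identifier in the core. The resulting *cells* are connected in $H$, because a shortest path from a vertex to its core stays in its cell. Each cell contains the ball of radius $s$ around its center and lies in the ball of radius $2s$. In particular, it has at least $s$ vertices.

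In each cell $C$, let the *guards* be the first minimum-size set such that every vertex of $C$ is within distance $\rho$ of the set in $H[C]$. There are at most $1+|C|/(\rho+1)$ guards: one candidate consists of the root of a spanning tree and the smallest class of depths modulo $\rho+1$.

Put $y=1$ on the cores. Put $y=0$ on the shells and on the guards outside the cores. Call all these vertices *reserved*. By Eq. (6), at most $\delta|C|$ vertices of $C$ are reserved.

We claim that, whatever the other symbols are, the cores are exactly the components of $H[y^{-1}(1)]$ that contain a whole ball of radius $\rho$. Each core is such a component, since its shell carries zeros. Conversely, every ball of radius $\rho$ contains a guard. If the ball carries only ones, this guard lies in a core, and so does the whole ball.

Hence the cores, the cells and the reserved vertices can all be found locally.

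**Step 3: bins.** Split each cell $C$ into $\lfloor|C|/S\rfloor$ *bins* by dealing out its vertices cyclically, reserved vertices first. Each bin has between $S$ and $2S$ vertices, of which at most $2\delta S+1$ are reserved. Define

$$k_B=\Big\lceil\sum_{v\in B}\log_q\frac{N_v}{1+\varepsilon}\Big\rceil,\qquad K=\lceil2S\log_qM\rceil.$$

Then $0\le k_B\le K=\Theta(S)$. The unreserved vertices of $B$ can take at least

$$M^{-2\delta S-1}\prod_{v\in B}N_v\ \ge\ q^{k_B}\,\frac{(1+\varepsilon)^{S/2}}{qM}$$

joint values. So $B$ can store $k_B$ elements of $\mathcal Z$ together with $\Omega(S)$ spare bits. We will use only $O(\log S)$ of these bits.

Take any set of edges, and let $U$ be the union of the bins that it meets. By Eq. (5), the set has at most $e(U)\le\sum_{B\subseteq U}k_B$ elements. Hall's theorem therefore assigns each edge to a bin that it meets, with at most $k_B$ edges assigned to $B$.

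Let $E_B$ be the set of edges meeting $B$, and let $n_B$ be the number of other bins adjacent to $B$ in $G$. Then $|E_B|\le4S^2(n_B+1)$. Call $B$ *heavy* if $n_B\ge K^4$, and *light* otherwise.

**Step 4: replacing the assignment.** Identify the set $\mathcal Z$ with a product of prime fields. We treat each factor $\mathbb F_p$ separately.

For all $d\ge1$ and $k\ge0$, there is a list of $O(d^2)$ linear maps $\mathbb F_p^d\to\mathbb F_p^k$ such that every subspace of dimension at most $k$ is mapped injectively by one of them. Indeed, a random map is injective on a given subspace of this kind with probability at least $\prod_{i\ge1}(1-p^{-i})>1/4$. There are at most $p^{d^2}$ subspaces, so $\lceil4d^2\ln p\rceil+1$ random maps work with positive probability. Fix these lists in advance.

Initially, let $A_B:\mathbb F_p^{E_B}\to\mathbb F_p^{k_B}$ be the projection onto the edges assigned to $B$, padded with zeros. The combined map

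$$A:\ x\longmapsto\big(A_B(x|_{E_B})\big)_B$$

is injective on $\mathbb F_p^E$.

Now visit the light bins one at a time. At $B$, let $W\subseteq\mathbb F_p^E$ be the common kernel of the current maps of all other bins. The map $x\mapsto A_B(x|_{E_B})$ is injective on $W$. Hence restriction to $E_B$ is injective on $W$, and its image has dimension at most $k_B$. Replace $A_B$ by a listed map that is injective on this image. The combined map remains injective.

At the end, $A^{\mathsf T}$ is surjective. The $\mathbb F_p$-component of $z$ can therefore be written as

$$\sum_BA_B^{\mathsf T}\xi_B,\qquad \xi_B\in\mathbb F_p^{k_B},\tag{7}$$

where each term is extended by zero outside $E_B$. Bin $B$ stores $\xi_B$. Over all prime factors, this takes exactly $k_B$ elements of $\mathcal Z$.

Each edge occurs in at most two terms of Eq. (7). It can thus be decoded locally once the maps $A_B$ are locally known. A light bin has $|E_B|=S^{O(1)}$, so it stores the positions of its maps in the lists with $O(\log S)$ bits.

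**Step 5: heavy bins.** A heavy bin keeps its projection. It must announce its assigned edges, which takes at most $K\lceil\log_2(|E_B|+1)\rceil$ bits. We spread this message over its neighbors.

Call $B'\ne B$ a *helper* of $B$ if an edge between them was assigned to $B'$. Every bin helps at most $K$ bins, and a heavy bin has at least $n_B-K\ge n_B/2$ helpers. Put $\alpha=1/(4K)$. By Hall's theorem, the heavy bins have pairwise disjoint sets of helpers of sizes $\lfloor n_B/(2K)\rfloor\ge\alpha n_B$.

Let $\beta=\alpha^2/4$, and take an alphabet $\Sigma$ of size $\lceil2e/\beta\rceil$. Write $n=n_B$ and $a=\lceil\beta n\rceil$. The fraction of words in $\Sigma^n$ that agree with a given word in at least $a$ positions is at most

$$\binom na|\Sigma|^{-a}\le2^{-\beta n}.$$

Greedy choice therefore gives at least $2^{\beta n}$ words with pairwise agreement below $\beta n$. Since $n\ge K^4$ and $S$ is large, there are enough codewords for all possible messages of $B$.

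Index the positions of a codeword by the neighbors of $B$. Every bin stores one letter of $\Sigma$. A selected helper of $B$ stores its letter of the codeword of $B$, and the remaining bins store arbitrary letters. The word read from the neighbors of $B$ then agrees with the correct codeword in at least $\alpha n$ positions.

Fewer than $L=2/\alpha$ codewords have this much agreement with a given word. Otherwise, inclusion–exclusion would give

$$n\ \ge\ L\alpha n-\binom L2\beta n\ >\ 3n/2.$$

Bin $B$ stores the index of the correct codeword among these candidates. The letter and the index take $O(\log S)$ bits, and decoding the message is local.

Finally, the encoder uses constant-size tables, greedy selection, bipartite matching and linear algebra. Each codebook in Step 5 needs only polynomially many words, which can be chosen successively by the method of conditional expectations. The encoder therefore runs in polynomial time. ∎

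### 4.2 Proof of Theorem 2.2

If $q$ is a square, write each edge state as two digits in base $\sqrt q$ and give one digit to each endpoint. A vertex lists its digits in the order of its neighbors' identifiers. This uses $q^{\Delta/2}$ symbols.

For every $q$, Theorem 2.1 gives $\lfloor q^{\Delta/2}\rfloor+1$ symbols, and Eq. (4) excludes $N<q^{\Delta/2}$. It remains to show that a code of finite depth $T$ with $N=q^{\Delta/2}$ forces $q$ to be a square.

We combine a Ramsey argument in the style of Naor and Stockmeyer (1995) with the idea behind the index of a reversible cellular automaton (Kari, 1996; Gross et al., 2012). On every $\Delta$-regular graph we have $N^{|V|}=q^{|E|}$, so decoding is a **bijection** $y\mapsto z$.

**Rings of blocks.** A *bead* is $K_{\Delta+1}$ minus an edge, whose two ends are its *ports*. A *block* is a chain of $T+1$ beads, joined port to port by edges. Joining blocks in a ring, each in either direction, gives a $\Delta$-regular graph.

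Two consecutive blocks form a *junction*. A junction *covers* those of its edges whose endpoints are at distance greater than $T$ from its two outer ports. The outer ports of a single block are at distance $3T+2$, so every edge of a ring is covered by some junction. The decoded state of a covered edge depends only on the identifiers and symbols in the junction.

Take many blocks with disjoint sets of identifiers, each identified with one model block. Two blocks can be joined in four ways. Each way defines a map from their symbols to the states of the covered edges, and there are only finitely many such quadruples of maps.

By the bipartite Ramsey theorem, we can find as many blocks $A_i$ and $B_j$ as we need such that all pairs $(A_i,B_j)$ have the same quadruple. From now on, all rings alternate between these two types. Their decoding maps depend only on the pattern of types and directions.

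**The inverse is local.** A *unit* is a forward block of type $A$ followed by a forward block of type $B$. Let $X$ be the set of assignments of symbols to a unit, and put $r=|X|^2$. For consecutive units with symbols $x,x'\in X$, let $h(x,x')$ list the states covered by the junction inside the first unit and by the junction between the units. A ring of units decodes as $(x_i)_i\mapsto(h(x_i,x_{i+1}))_i$.

We claim that the values $h(x_i,x_{i+1})$ for $-r\le i<r$ determine $x_0$. Suppose that sequences $x$ and $x'$ give the same values but $x_0\ne x_0'$.

If $x_i\ne x'_i$ for all $0\le i\le r$, then some pair $(x_i,x'_i)$ repeats. Closing the sequences at the repetition gives two assignments on a ring with the same output, contrary to bijectivity. The same argument applies on the left.

Thus $x_i=x'_i$ and $x_j=x'_j$ for some $i<0<j$. Closing the units $i,\dots,j$ into a ring again gives two assignments with the same output. This proves the claim.

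**Counting in two ways.** Form a ring with a long run of forward blocks followed by a long run of backward blocks. Read in reverse, the second run is also a run of units, apart from its ends. Cut one edge between two units near the middle of each run.

One of the two resulting chains, call it $I$, lies on the forward side of both cuts. Its two ends therefore have identical decoding rules. We take the runs long enough for the windows of $r$ units on either side of the two end units to be disjoint and to lie within their runs. Let

$$\Omega=\{(y|_{V(I)},\,z|_{E(I)}):\ y\text{ decodes to }z\text{ on the ring}\}.$$

First fix $y|_{V(I)}$. The states in $E(I)$ then depend only on the symbols of the two blocks just outside $I$, which vary independently. The number of possibilities is $a(x)a(x')$, where $x,x'$ are the symbols on the two end blocks. The function $a$ is the same at both ends. Writing $\bar a$ for its average, we get

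$$|\Omega|=N^{|V(I)|}\,\bar a^{\,2}.\tag{8}$$

Next fix $z|_{E(I)}$. The symbols on the two end units then determine all of $y|_{V(I)}$. Indeed, suppose that two assignments agree on the end units and decode equally on $E(I)$. Copying one into the other on $I$ changes no decoded state, so by injectivity it changes no symbol.

By the claim, the symbols on each end unit are the same fixed function of the states in its window. By surjectivity, the states outside $E(I)$ vary freely. The number of possibilities for $y|_{V(I)}$ is therefore $b(w)b(w')$, where $w,w'$ are the restrictions of $z|_{E(I)}$ to the two windows. The function $b$ is again the same at both ends. Writing $\bar b$ for its average, we get

$$|\Omega|=q^{|E(I)|}\,\bar b^{\,2}.\tag{9}$$

Exactly two edges leave $I$, so $|E(I)|=\Delta|V(I)|/2-1$. Eqs. (8) and (9) now give $q=(\bar b/\bar a)^2$. Both averages are positive rationals, so the integer $q$ is a perfect square. ∎

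The proof uses a number of identifiers bounded in terms of $T,\Delta,q$. Padding the rings with further components shows that it also applies when the decoder knows $|V|$ and the identifiers are $1,\dots,|V|$.

### 4.3 Proof of Theorem 2.3

Put $q=2m$ and $Q=q^{\Delta/2}$. We assume that $Q\ge C\Delta^{17}$ for a large absolute constant $C$, which excludes only finitely many pairs. Implicit constants in this proof are absolute. Write $(N)_k=N(N-1)\cdots(N-k+1)$.

**Lower bound.** Take $K_{\Delta+1}$ with constant node labels. If $y(u)=y(v)$, then $u$ and $v$ have the same colors at every depth. Decoding would give $z(u,v)=z(v,u)$, which is impossible for an oriented edge. Hence $y$ is injective, and its image determines the labeled tournament up to isomorphism. Every code therefore has $N\ge\kappa$.

**Reduction to an inequality.** Call $y$ *discrete* if the colors $c^{(\infty)}(v)$ are pairwise distinct. In a connected graph with discrete $y$, the color of any vertex determines all colors and their adjacencies. It thus determines the rooted labeled graph up to isomorphism, and we may design the decoder separately for each connected node-labeled graph.

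Let $\Gamma$ be the automorphism group of such a graph. It acts freely on the discrete assignments. An equivariant surjection from these assignments onto the choices of $z$ therefore exists if the former have at least as many orbits as the latter.

Let $\operatorname{fix}(g)$ be the number of choices of $z$ preserved by $g$. Let $R(G)$ be the number of assignments with $\kappa$ symbols that are discrete even without node labels. By Burnside's lemma, it suffices to prove

$$F(G):=\sum_{g\in\operatorname{Aut}(G)}\operatorname{fix}(g)\ \le\ R(G)\tag{10}$$

for every connected unlabeled graph $G$ of maximum degree at most $\Delta$. Put $n=|V|$.

**Bounding $F(G)$.** If a power of $g$ reverses an edge, then $\operatorname{fix}(g)=0$. Otherwise, for a vertex orbit $O$ of $g$, let $a(O)\le\Delta$ be the number of orbits of adjacent ordered pairs that start in $O$. Then

$$\operatorname{fix}(g)=q^{\frac12\sum_Oa(O)}.$$

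Let $G^2$ join the vertices at distance at most two. Split the vertices moved by $g$ into components of the subgraph that they induce in $G^2$.

Each component is $g$-invariant. This is clear if $g$ moves every vertex. Otherwise, the component contains a vertex $u$ with a fixed neighbor, and $g(u)$ shares this neighbor.

A component of size $k$ lowers the number of vertex orbits by at least $\lceil k/2\rceil$. If $k=2$, its vertices are nonadjacent and have the same $d$ neighbors, all fixed. Its own orbit has $a(O)=d$, and it lowers $a$ by one at each of these neighbors. This lowers the bound on $\sum_Oa(O)$ by a further $(\Delta-d)+d=\Delta$. Hence

$$\operatorname{fix}(g)\le Q^n\prod_{X}Q^{-\max(2,|X|/2)},$$

where the product runs over the components $X$.

The graph $G^2$ has maximum degree at most $\Delta^2$, so each vertex lies in at most $(e\Delta^2)^k$ connected sets of size $k$. Each such set has at most $k\Delta^{2(k-1)}\le(2\Delta^2)^k$ automorphisms in $G^2$. Charging each component to its first vertex gives

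$$F(G)\le q^{|E|}+Q^n\big((1+\theta)^n-1\big)\le Q^ne^{n\theta},\tag{11}$$

where

$$\theta=\sum_{k\ge2}(6\Delta^4)^kQ^{-\max(2,k/2)}=O(\Delta^{16}/Q^2).$$

**The size of $\kappa$.** By Burnside's lemma, $\kappa$ is the least $N$ with $(N)_{\Delta+1}\ge F(K_{\Delta+1})$. As $F(K_{\Delta+1})\ge Q^{\Delta+1}$, the inequality of arithmetic and geometric means gives $\kappa>Q+\Delta/2$.

If $N\ge Q+\Delta/2+1$, then

$$\frac{\ln(N)_{\Delta+1}}{\Delta+1}\ge\ln(Q+1)-O(\Delta^2/Q^2)\ge\ln Q+\theta.$$

Eq. (11) therefore gives $\kappa<Q+\Delta/2+2$.

**Graphs with $n\le\Delta+1$.** Injective assignments are discrete, so $R(G)\ge(\kappa)_n$. For $G=K_{\Delta+1}$, Eq. (10) follows from the definition of $\kappa$.

Any other such graph is not $\Delta$-regular, so $q^{|E|}\le Q^n/\sqrt2$. Eq. (11) then gives

$$F(G)\le Q^n\le\big((\kappa)_{\Delta+1}\big)^{n/(\Delta+1)}\le(\kappa)_n.$$

**Graphs with $n\ge\Delta+2$.** We use only $N=\lceil Q+\Delta/2\rceil\le\kappa$ symbols. As in the degree bound for distinguishing colorings (Collins and Trenk, 2006), we start from a breadth-first search tree. Let $r$ be its root and $r'$ a child of $r$. We require that:

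1. children of the same vertex have distinct symbols;
2. $y(r)\ne y(r')$, and no adjacent ordered pair other than $(r,r')$ carries the symbols $(y(r),y(r'))$.

Such a $y$ is discrete. The root has a unique color by the second condition. Proceeding in search order, let $v$ be a child of $p$. A vertex with the same color as $v$ is adjacent to $p$, so it is a child of $p$ or was discovered earlier. By induction and the first condition, it equals $v$.

Fix distinct symbols for $r$ and $r'$, and choose all other symbols independently and uniformly. Both conditions hold unless one of the following events occurs:

- two siblings have the same symbol;
- a neighbor of $r'$ other than $r$ has the symbol $y(r)$;
- an adjacent ordered pair disjoint from $\{r,r'\}$ carries $(y(r),y(r'))$.

Events of the first two kinds have probability $1/N$. The root has at most $\Delta$ children, and every other vertex has at most $\Delta-1$. So the number of these events, plus one, is at most

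$$\frac{(n-1)(\Delta-2)}2+\frac\Delta2+\Delta=\frac{n\Delta}2-(n-\Delta-1).$$

There are at most $n\Delta$ events of the third kind, each of probability $1/N^2$. Every event shares variables with at most $6\Delta$ others.

We use the following form of the local lemma (Alon and Spencer, 2016, Lemma 5.1.1). If $x_A\in[0,1)$ and $\Pr(A)\le x_A\prod_{B\sim A}(1-x_B)$ for every event $A$, where $\sim$ denotes sharing a variable, then no event occurs with probability at least $\prod_A(1-x_A)$. The hypothesis holds with $x_A=(1+24\Delta/N)\Pr(A)$.

Summing over the $N(N-1)$ choices at $r$ and $r'$, we obtain

$$\ln R(G)\ \ge\ n\ln N-\frac{n\Delta}{2N}+\frac{n-\Delta-1}N-O\Big(\frac{n\Delta^2}{N^2}\Big).$$

Now $\ln N-\Delta/(2N)\ge\ln(N-\Delta/2)\ge\ln Q$. Also $N\le2Q$ and $n-\Delta-1\ge n/(\Delta+2)$. Since $Q\ge C\Delta^{17}$, it follows that

$$\ln R(G)\ \ge\ n\ln Q+\frac n{2(\Delta+2)Q}-O\Big(\frac{n\Delta^2}{Q^2}\Big)\ \ge\ n\ln Q+n\theta.$$

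Together with Eq. (11), this proves Eq. (10). ∎
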